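\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}

\title{The worst-case minimal penalty for linear non least-squares estimators
in regression models and inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bechar (2009) gave a penalty for selecting among linear estimators in a Gaussian
linear model. He asked whether it can be lowered, and what happens if it is lowered
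too much. We find the threshold, to first order and in the worst case over
collections, for full-rank models and estimators of bounded operator norm. It is the
value of a Gaussian rate--distortion problem. In white noise it has a closed form,
which depends on every singular value of the residual matrix.

Above the threshold, every collection satisfies an oracle inequality. Conversely,
take any estimator that reproduces some nonzero signal. If its variance or the
logarithm of the number of models is large, we build from rotated and slightly
perturbed copies of it a collection on which all penalties below the threshold, by a
small margin, overfit. The ratio of the risk to the oracle risk is then unbounded,
provided that the copies are penalized alike and that the logarithm of their number
is at most the number of directions with nearly maximal noise. The collection is
built in the given model, and may be exponentially large in the dimension.
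\end{abstract}

\section*{Summary of the main results}

We write $\|\cdot\|$ for the Euclidean norm of a vector or a matrix,
$\|\cdot\|_{\op}$ for the operator norm, and $\preceq$ for the semidefinite order.
The letters $c$ and $C$ denote positive absolute constants, which may change from
line to line.

The results are easiest to state in white noise. One observes
$x=\beta+\sigma z$, with $z$ standard Gaussian in $\R^p$. One is given linear
estimators $S_mx$ with $\|S_m\|_{\op}<2$, and weights $L_m\ge1$ with
$\sum_m e^{-L_m}\le1$. A model is selected by minimizing $\|x-S_mx\|^2+\pen(m)$. Put
\[
Q(S,L)=p\sigma^2\inf_{\mu\ge0}\Big\{1+\mu-e^{-2L/p}
\det\big((I-S)^T(I-S)+\mu I\big)^{1/p}\Big\}
\]
and $D(S,L)=\sigma^2(\|S\|^2+L)$. Fix $\epsilon\in(0,1)$.

With the penalty $Q+\epsilon D$, the selected estimator $\tilde\beta$ satisfies, for
every collection and every $\beta$,
\[
\E\|\tilde\beta-\beta\|^2\le\frac{C}{\epsilon}\min_m
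\Big\{\E\|S_mx-\beta\|^2+\sigma^2L_m\Big\}+\frac{C\sigma^2}{\epsilon^2}.
\]
The penalty $Q-\epsilon D$ fails. Let $S$ have the eigenvalue $1$, let
$1\le L\le p$, and suppose that $D(S,L)\ge C\sigma^2/\epsilon^5$. There is a
collection made of a rank-one projector, of weight $1$, and at most $e^L/2$
orthogonal conjugates of $S$, of weight $L$, for which at $\beta=0$
\[
\E\|\tilde\beta-\beta\|^2\ge cD(S,L),\qquad\text{whereas}\qquad
\min_m\E\|S_mx-\beta\|^2\le\sigma^2 .
\]
Theorems \ref{th:up} and \ref{th:low} give the corresponding statements for any
invertible noise covariance. There, $\beta=0$ need no longer be the least favourable
signal.

\section{Introduction}

Consider the linear model
\begin{equation}\label{eq:source}
y=X\beta+Rz,
\end{equation}
where $X$ and $R$ are known and $z$ is standard Gaussian. Bechar \cite{bechar}
proposed to choose among arbitrary linear estimators $\Psi_my$ of $\beta$ by
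minimizing
\begin{equation}\label{eq:critsource}
y^T(\Psi_m^T\Psi_m-2\mathcal K^T\Psi_m)y+\pen(m),
\end{equation}
where $\mathcal KX\beta=\beta$. From a concentration inequality for Gaussian
quadratic forms he derived a penalty that yields an oracle inequality, however large
the collection is. His conclusion asks whether smaller penalties are possible, and
how the selected estimator behaves when they are used. These two questions are the
subject of the present paper.

For least-squares estimators in white noise, such questions go back to Birg\'e and
Massart \cite{bm}. If there are about $e^{\ell d}$ models of dimension $d$, any
penalty somewhat larger than $\sigma^2d(1+2\sqrt\ell+2\ell)$ works. They exhibited
collections for which this level is sharp when $\ell\to0$ and when $\ell\to\infty$,
and sharp up to a numerical factor in between. Baraud, Giraud and Huet \cite{bgh}
calibrated least-squares penalties with exact distributions instead of tail bounds.
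For linear smoothers in homoscedastic regression, Arlot and Bach \cite{ab} showed
that the minimal penalty is $\sigma^2(2\tr S-\tr S^TS)$, when the collection is small
enough for the criterion to concentrate around its mean. The survey \cite{arlot}
describes the later developments.

In inverse problems, Cavalier and Golubev \cite{cg} and Golubev \cite{golubev} built
penalties for ordered spectral regularizations from the deviations of the criterion
under pure noise. The penalty in \cite{golubev} uses the exact Laplace transform of a
quadratic form, and among earlier sufficient penalties it is the nearest to ours. The
best \emph{order} of the remainder in oracle inequalities for linear estimators is
known from the theory of aggregation \cite{ds,bellec,peng}. Those results do not
locate the level at which a penalized criterion breaks down.

To our knowledge, this level has not been identified for large collections of
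estimators other than projections, even in white noise. We identify it in the worst
case over collections. Our formula contains the Arlot--Bach penalty and the two
extreme regimes of Birg\'e and Massart as limits. Between those regimes it is strictly
smaller than the Birg\'e--Massart penalty.

The proofs use two classical ideas. For the upper bound we condition on the selected
model and bound the resulting change in the law of the noise by a relative entropy, as
in \cite{rz} and in the converse to the rate--distortion theorem. For the lower bound
we use Shannon's random covering argument \cite[Chapter 10]{ct}, with rotations as
codewords.

Section \ref{sec:coll} describes the estimators and defines the penalty. Section
\ref{sec:main} states and comments on the two theorems. Section \ref{sec:num} compares
the penalties numerically, and Section \ref{sec:concl} concludes. The main proofs are
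in the appendix.

\section{Collections of linear estimators of $\beta$}\label{sec:coll}

\subsection{The model}
We work with
\begin{equation}\label{eq:model}
x=\beta+Gz,\qquad \beta\in\R^p,\qquad G=\Sigma^{1/2},
\end{equation}
where $\Sigma\succ0$ is known and $z$ is standard Gaussian in $\R^p$. Let $\lambda$ be
the largest eigenvalue of $\Sigma$, and let $p_*$ be the number of eigenvalues that
are at least $\lambda/4$, counted with multiplicity.

Model \eqref{eq:model} is regression with correlated noise. It also covers the inverse
problem \eqref{eq:source} when $X$ has full column rank and $R$ is invertible. Indeed,
take $P=(RR^T)^{-1}$, $\Sigma=(X^TPX)^{-1}$, $\mathcal K=\Sigma X^TP$ and
$x=\mathcal Ky$, and consider estimators of the form $\Psi_m=S_m\mathcal K$. If $X$ is
square, every linear estimator has this form.

A \emph{collection} is a finite family $(S_m)_{m\in\cM}$ of $p$ by $p$ matrices, with
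weights $L_m\ge1$, such that $\sum_me^{-L_m}\le1$ and every $S=S_m$ satisfies
\begin{equation}\label{eq:bounded}
\|SG\|_{\op}<2\sqrt\lambda .
\end{equation}
Condition \eqref{eq:bounded} holds if $\|S\|_{\op}<2$. It also holds for every
Tikhonov estimator $(X^TPX+H)^{-1}X^TPy$ with $H\succeq0$, since then
$SG=G(I+GHG)^{-1}$. Up to a term that does not depend on $m$, the criterion
\eqref{eq:critsource} equals
\begin{equation}\label{eq:crit}
\|x-S_mx\|^2+\pen(m).
\end{equation}
We denote by $\tilde m$ any minimizer of \eqref{eq:crit}, and put
$\tilde\beta=S_{\tilde m}x$. The size of a model is measured by its variance plus its
weight,
\[
D(S,L)=\|SG\|^2+\lambda L,\qquad D_m=D(S_m,L_m).
\]

\subsection{Noise bands and copies of an estimator}
Fix nonzero, mutually orthogonal projectors $\Pi_1,\dots,\Pi_k$ that commute with
$\Sigma$ and sum to $I$. We call their ranges \emph{bands}. Let $p_b$ be the dimension
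of band $b$, and let $\lambda_b^-\le\lambda_b^+$ be the extreme eigenvalues of
$\Sigma$ on it. Put
\[
\bar\Sigma=\sum_{b=1}^k\lambda_b^+\Pi_b,\qquad
\omega=\max_b\frac{\sqrt{\lambda_b^+}-\sqrt{\lambda_b^-}}{\sqrt\lambda}.
\]
In white noise one takes $k=1$, and $\omega=0$. The eigenspaces of $\Sigma$ always
give $\omega=0$. For any $\Sigma$ and any integer $j\ge1$, cutting $(0,\sqrt\lambda]$
into $j$ equal intervals gives at most $j$ bands with $\omega\le1/j$. Thus neither $k$
nor $\omega$ needs to grow with the dimension or the condition number.

A \emph{band rotation} is an orthogonal matrix $O$ that commutes with every $\Pi_b$.
The corresponding \emph{copy} of $S$ is
\[
S^O=O\,SG\,O^TG^{-1}.
\]
It has the same variance as $S$, and satisfies \eqref{eq:bounded} if $S$ does. When
$\omega=0$, it is simply $OSO^T$.

\subsection{The penalty}
For $L\ge0$, consider the convex compact set of symmetric matrices
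\[
\cG_L=\big\{\Gamma\succ0:\ \tr(\Pi_b\Gamma)\le p_b\text{ for all }b,\
\log\det\Gamma\ge-2L\big\}.
\]
For $\theta\in(0,1]$, let $A_\theta(S)=G(S+S^T-\theta S^TS)G$. This is the matrix
$\mathcal A_m$ of \cite{bechar}. Define
\begin{equation}\label{eq:Q}
Q_\theta(S,L)=\max_{\Gamma\in\cG_L}\Big\{\tr\big(A_\theta(S)\Gamma\big)
+\frac1\theta\tr\big(\bar\Sigma(I-\Gamma)\big)\Big\},\qquad Q=Q_1 .
\end{equation}
One may think of $\Gamma$ as the covariance of $z$ given that the model is selected. A
choice among $e^L$ models lowers the entropy of $z$ by at most $L$, and hardly changes
the energy of $z$ in any band. The first term in \eqref{eq:Q} is the gain in fit due
to the variance of the estimator. The second is the gain that its bias can draw from
the conditional mean of $z$.

\section{Minimal penalties for linear regression and linear inverse problems}
\label{sec:main}

\subsection{Penalties above the threshold}

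\begin{theorem}\label{th:up}
Assume model \eqref{eq:model}. Take any bands, any collection, any penalty and any
$\theta,\epsilon\in(0,1)$. Put
\[
\mathcal R=\min_m\big\{\E\|S_mx-\beta\|^2+\pen(m)-2\tr(S_m\Sigma)\big\}.
\]
Then
\begin{equation}\label{eq:up}
(1-\theta)\,\E\|\tilde\beta-\beta\|^2\le\mathcal R
+\max_m\big\{Q_\theta(S_m,L_m)+\epsilon D_m-\pen(m)\big\}
+\frac{Ck\lambda}{\epsilon\theta^2}.
\end{equation}
In particular, if $\pen(m)\ge Q(S_m,L_m)+\epsilon D_m$ for all $m$, then
\begin{equation}\label{eq:up2}
\E\|\tilde\beta-\beta\|^2\le\frac{40}{\epsilon}\,\mathcal R
+\frac{Ck\lambda}{\epsilon^2}.
\end{equation}
If $\pen(m)=Q(S_m,L_m)+\epsilon D_m$ for all $m$, then
$\mathcal R\le\min_m\{2\,\E\|S_mx-\beta\|^2+19\lambda L_m\}$.
\end{theorem}

\subsection{Penalties below the threshold}

The next theorem is our main result. It applies to estimators that reproduce at least
one nonzero signal. Examples are nonzero projectors, kernel smoothers whose rows sum
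to one, and Tikhonov estimators with a singular matrix $H$.

\begin{theorem}\label{th:low}
There are absolute constants $c,C>0$ with the following property. Assume model
\eqref{eq:model}. Let $\epsilon\in(0,1)$ and $L\ge1$. Let $S$ satisfy
\eqref{eq:bounded} and $S\beta_0=\beta_0$ for some $\beta_0\ne0$. Suppose that
\[
\omega\le c\epsilon,\qquad D:=D(S,L)\ge Ck\lambda/\epsilon^5 .
\]
Then there are a signal $\beta$ and a collection $S_0,S_1,\dots,S_M$, with weights
$1,L,\dots,L$ and $1\le M\le e^L/2$, as follows. The matrix $S_0$ is an orthogonal
projector of rank one, and $\E\|S_0x-\beta\|^2\le\lambda$. The matrices
$S_1,\dots,S_M$ can be taken arbitrarily close to copies of $S$. For every penalty
such that
\begin{equation}\label{eq:small}
\pen(m)-\pen(0)\le Q(S_m,L)-\epsilon D,\qquad m=1,\dots,M,
\end{equation}
we have:
\begin{enumerate}
\item[(i)] $\PP(\tilde m\ne0)\ge0.9$;
\item[(ii)] if moreover $L\le p_*$, and the numbers $\pen(m)-Q(S_m,L)$, $m\ge1$, lie
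in an interval of length $c\epsilon D$, then
\[
\E\|\tilde\beta-\beta\|^2\ge cD .
\]
\end{enumerate}
If $\Sigma=\sigma^2I$ and $k=1$, one can take $\beta=0$, and take for $S_1,\dots,S_M$
exact orthogonal conjugates of $S$.
\end{theorem}

Both theorems are proved in Appendix 1. Together they describe a jump on a single
collection. Take the collection and the signal of Theorem \ref{th:low}, with
$L\le p_*$, and let
\[
\pen(0)=Q(S_0,1)+\epsilon D_0,\qquad \pen(m)=Q(S_m,L)+tD_m\quad(m\ge1).
\]
For $t=\epsilon$ the risk is at most $Ck\lambda/\epsilon^2$, whatever the value of
$D$. For $t=-\epsilon$ it is at least $cD$.

\subsection{Comments on the minimal penalty}

We first compare $Q_\theta$ with the penalty of \cite{bechar}. In model
\eqref{eq:model}, that penalty is at least
\begin{equation}\label{eq:bechar}
\tr A_\theta+2\|A_\theta\|\sqrt L+2\big(r^*/\theta+s^+\big)L,
\end{equation}
where $r^*=\|(I-\theta S)G\|_{\op}^2$ and $s^+$ is the positive part of the largest
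eigenvalue of $A_\theta=A_\theta(S)$.

\begin{proposition}\label{prop:compare}
For any bands and any $S$ satisfying \eqref{eq:bounded},
\[
\tr A_\theta\le Q_\theta(S,L)\le\tr A_\theta+2\|A_\theta\|\sqrt L+2\lambda L/\theta,
\]
and the right-hand side is at most \eqref{eq:bechar}.
\end{proposition}

\begin{proof}
The two bounds are Lemma \ref{lem:basic}(c), applied to $\theta SG$. The identity
$\Sigma=\theta A_\theta+G(I-\theta S)^T(I-\theta S)G$ gives
$\lambda\le\theta s^++r^*$.
\end{proof}

Hence, if $\lambda L$ is negligible compared with $\|SG\|^2$, then
$Q=2\tr(S\Sigma)-\|SG\|^2+o(D)$. In white noise this is the Arlot--Bach penalty. For
larger collections, traces and norms no longer determine $Q$.

\begin{proposition}\label{prop:white}
Let $\Sigma=\sigma^2I$, $k=1$, $L>0$ and $B=(I-S)^T(I-S)$.
\begin{enumerate}
\item[(a)] $Q(S,L)=p\sigma^2\inf_{\mu\ge0}\{1+\mu-e^{-2L/p}\det(B+\mu I)^{1/p}\}$.
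\item[(b)] The function $Q(S,\cdot)$ on $[0,\infty)$ determines all the eigenvalues of
$B$.
\item[(c)] If $S$ is an orthogonal projector of rank $d$, with $0<d<p$, then
$Q(S,L)=\sigma^2da$, where $a\in(1,p/d)$ solves
\begin{equation}\label{eq:proj}
(p-d)\log\frac{p-d}{p-da}-d\log a=2L .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\sigma=1$. Then $Q=p-\min_{\Gamma\in\cG_L}\tr(B\Gamma)$.

(a) Put $g(\mu)=\det(B+\mu I)^{1/p}$. By the inequality of arithmetic and geometric
means, the infimum of $\tr((B+\mu I)\Gamma)$ under $\log\det\Gamma\ge-2L$ is
$pe^{-2L/p}g(\mu)$. Now apply Lagrange duality to the constraint $\tr\Gamma\le p$,
which holds strictly at the feasible point $e^{-L/p}I$.

(b) The function $g$ is concave, and $g'\ge1$ on $(0,\infty)$ by the same inequality.
We claim that $g(\mu)=\inf_{L\ge0}e^{2L/p}(1+\mu-Q(S,L)/p)$ for $\mu>0$. Every term on
the right is at least $g(\mu)$, by the proof of (a). If $g'(\mu)>1$, then (a) and
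concavity give equality at $e^{2L/p}=g'(\mu)$. If $g'(\mu)=1$, then $B$ is scalar and
equality holds at $L=0$. So $Q(S,\cdot)$ determines the polynomial $g^p$.

(c) Averaging $\Gamma$ over the rotations that commute with $S$ preserves feasibility
and the objective. So we may take $\Gamma=aS+a'(I-S)$, and we must minimize $a'$. At
the optimum both constraints are active. This gives $Q=da$ and \eqref{eq:proj}.
\end{proof}

When $p/(d+L)\to\infty$, equation \eqref{eq:proj} becomes $a-1-\log a=2L/d$. For
example, Mallows' penalty $2\sigma^2d$ meets the threshold at $e^L=(e/2)^{d/2}$ models
of dimension $d$.

In inverse problems, the threshold cannot in general be found by simulating pure
noise. Let $\Sigma$ have two eigenvalues $\lambda>\lambda'$, and take its eigenspaces
as bands, the first of dimension $p_1$. Let $S$ be an orthogonal projector of rank $d$
inside the second band, with $1\le d\le L\le p_1$. At $\beta=0$, the best of $e^L$
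copies of $S$ improves the fit by at most $C\lambda'L$ in expectation. The same is
true after a small enough perturbation of the copies. But the choice
$\Gamma=e^{-2L/p_1}\Pi_1+\Pi_2$ gives
\[
Q(S,L)\ge\lambda p_1\big(1-e^{-2L/p_1}\big)\ge0.86\,\lambda L .
\]
So calibration at $\beta=0$ misses the threshold by a factor of the order of the
condition number. In this example, the term $r^*L$ in \eqref{eq:bechar} has the right
order.

\section{A numerical comparison}\label{sec:num}

Table \ref{tab} evaluates the penalties for a projector of rank $d$ in white noise.
Its first row is \eqref{eq:bechar} as $\theta\to1$. Its last two rows come from
\eqref{eq:proj}. As $d\to\infty$, Theorems \ref{th:up} and \ref{th:low} show that the
last two rows are the exact worst-case thresholds.

\begin{table}[h]
\centering
\caption{Penalty divided by $\sigma^2d$, for $L=\ell d$.}\label{tab}
\medskip
\begin{tabular}{lccc}
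\hline
 & $\ell=1/4$ & $\ell=1$ & $\ell=4$\\
\hline
Bechar: $1+2\sqrt\ell+4\ell$ & 3 & 7 & 21\\
Birg\'e and Massart: $1+2\sqrt\ell+2\ell$ & 2.5 & 5 & 13\\
Threshold for $d/p\to0$ & 2.36 & 4.51 & 11.44\\
Threshold for $d/p=1/10$ & 2.20 & 3.78 & 7.02\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

We return to the questions of \cite{bechar}, and add two on the scope of the answers.
\begin{itemize}
\item Can the penalty be lowered? Yes. Under \eqref{eq:bounded}, the quantity
$Q_\theta+\epsilon D$ can take its place, at the cost of a remainder
$Ck\lambda/(\epsilon\theta^2)$.
\item What happens with still smaller penalties? An oracle inequality, with a larger
leading constant, survives down to $Q+\epsilon D$. Under the assumptions of Theorem
\ref{th:low}(ii), the penalty $Q-\epsilon D$ gives a risk ratio of order at least
$D/\lambda$.
\item Is $Q$ minimal for each given collection? No. A redundant collection may need
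less. The threshold concerns penalties that must work for all collections and that
treat an estimator and its nearby copies alike. In white noise this covers every
penalty that is a continuous, orthogonally invariant function of $S$ for each $L$. In
general the notion of a copy depends on the bands, and so does $Q$.
\item Is $Q_\theta$ the least penalty that gives the leading constant $1/(1-\theta)$?
We have not proved this. Our lower bound concerns the existence of an oracle
inequality, not its best leading constant.
\end{itemize}

\section{Appendix section}

By scaling, we assume from now on that $\lambda=1$. For a matrix $U$ with
$\|U\|_{\op}\le4$ and a vector $\eta$, put
\[
N=G-U,\qquad A=GU+U^TG-U^TU=\Sigma-N^TN,\qquad B=\bar\Sigma-A,\qquad V=\|U\|^2,
\]
\[
F_{U,\eta}(v)=2\langle Gv,\eta+Uv\rangle-\|\eta+Uv\|^2=\|Gv\|^2-\|Nv-\eta\|^2 .
\]
Then $A\preceq I$, $\|A\|_{\op}\le24$, $\|A\|\le(2+\|U\|_{\op})\sqrt V$ and
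$B\succeq N^TN$. Put also $\Delta(\Gamma)=\tr(\bar\Sigma(I-\Gamma))$ and
\[
q(U,L)=\max_{\Gamma\in\cG_L}\{\Delta(\Gamma)+\tr(A\Gamma)\}
=\tr\bar\Sigma-\min_{\Gamma\in\cG_L}\tr(B\Gamma).
\]
Thus $Q_\theta(S,L)=q(\theta SG,L)/\theta$. The four lemmas that we use are stated and
proved in Appendix 2.

\section*{Appendix 1: Proofs of the main theorems}

Write $u_m=S_mx-\beta$ and $T_m=2\langle Gz,u_m\rangle-\|u_m\|^2$. Since
$\|x-S_mx\|^2=\|Gz\|^2-T_m$, the index $\tilde m$ maximizes $T_m-\pen(m)$.

\begin{proof}[Proof of Theorem \ref{th:up}]
We have $u_m=\eta_m+U_mz$, with $\eta_m=(S_m-I)\beta$ and $U_m=S_mG$. Put
\[
T^\theta_m=T_m+(1-\theta)\|u_m\|^2=\theta^{-1}F_{\theta U_m,\theta\eta_m}(z).
\]
For every fixed $m$, the definition of $\tilde m$ gives
\[
(1-\theta)\|u_{\tilde m}\|^2\le T^\theta_{\tilde m}-\pen(\tilde m)-T_m+\pen(m).
\]
Here $-\E T_m=\E\|u_m\|^2-2\tr(S_m\Sigma)$. Lemma \ref{lem:max}, applied to the
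matrices $\theta U_m$ with $\epsilon\theta$ in place of $\epsilon$, gives
\[
\E\max_m\big(T_m^\theta-Q_\theta(S_m,L_m)-\epsilon D_m\big)_+
\le Ck/(\epsilon\theta^2).
\]
This proves \eqref{eq:up}.

Let $U=SG$ and $\theta\ge1/2$. By \eqref{eq:Q} and Lemma \ref{lem:basic}(a),
\[
Q_\theta-Q\le(1-\theta)\max_{\Gamma\in\cG_L}
\big\{2\Delta(\Gamma)+\|U\Gamma^{1/2}\|^2\big\}
\le(1-\theta)(4L+2V+16L)\le20(1-\theta)D(S,L).
\]
So \eqref{eq:up2} follows from \eqref{eq:up}, with $\theta=1-\epsilon/40$ and
$\epsilon/2$ in place of $\epsilon$. Finally, Lemma \ref{lem:basic}(c) gives
$Q-2\tr(S\Sigma)\le-V+8\sqrt{VL}+2L\le18L$. The variance $V$ is at most the risk, and
the last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
Let $U=SG$, $q=q(U,L)=Q(S,L)$ and $\|\beta_0\|=1$. Put $\delta=c_1\epsilon$, where the
absolute constant $c_1\le1/4$ will be chosen small. The constants of the theorem are
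then chosen so that $c\le c_1$ and $D\ge C_1k/\delta^5$, with $C_1$ large. In
particular $\omega\le\delta$. The constants written $C$ below depend neither on $c_1$
nor on $C_1$.

\emph{Step 1: the collection.}
Let $W$ be the span of the vectors $\Pi_b\beta_0$ and $\Pi_bG^{-1}\beta_0$, for
$b\le k$. Lemma \ref{lem:cover} provides a vector $h$ and band rotations
$O_1,\dots,O_M$ that fix $W$ pointwise. Put $\eta=Nh$, so that $\|\eta\|^2\le18L$. For
$t>0$, define
\[
\beta=t\beta_0,\qquad S_0=\beta_0\beta_0^T,\qquad
S_m=S^{O_m}+t^{-1}O_m\eta\beta_0^T\quad(m\ge1).
\]
For large $t$ these matrices satisfy \eqref{eq:bounded}, and $e^{-1}+Me^{-L}\le1$.
Since $O_m$ fixes $\beta_0$ and $G^{-1}\beta_0$, we have $S^{O_m}\beta_0=\beta_0$.
With $v_m=O_m^Tz$, it follows that
\begin{equation}\label{eq:errors}
u_0=\langle\beta_0,Gz\rangle\beta_0,\qquad
u_m=O_m(\eta+Uv_m)+t^{-1}\langle\beta_0,Gz\rangle O_m\eta .
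\end{equation}
In particular $T_0=\|u_0\|^2$, and its mean is at most $1$.

If $\Sigma=I$ and $k=1$, take instead $W=\{0\}$ and $h$ parallel to $\beta_0$. Then
$\eta=(I-S)h=0$, and \eqref{eq:errors} holds with $\beta=0$ and $S_m=O_mSO_m^T$. The
rest of the proof is the same.

\emph{Step 2: reduction to one function.}
Write $F=F_{U,\eta}$ and $E_m=O_m^TGO_m-G$. The rotation $O_m$ commutes with
$\bar\Sigma$, and $\|G-\bar\Sigma^{1/2}\|_{\op}\le\omega$. So
$\|E_m\|_{\op}\le2\delta$. By \eqref{eq:errors}, as $t\to\infty$,
\[
T_m\to F(v_m)+Y_m,\qquad Y_m=2\langle E_mv_m,\eta+Uv_m\rangle,\qquad
\E Y_m=2\tr(E_mU).
\]
We use the concentration lemma of \cite{bechar} in the following form. For any square
matrix $H$, vector $a$ and $s>0$,
\[
\PP\Big(|z^THz+a^Tz-\tr H|>2\sqrt{(\|H\|^2+\|a\|^2/2)\,s}+2\|H\|_{\op}s\Big)
\le2e^{-s}.
\]
Take $s=L+5$ and a union bound. With probability at least $0.99$, we get
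$|Y_m-\E Y_m|\le C\delta D$ for all $m\ge1$.

The map $\Gamma\mapsto O_m\Gamma O_m^T$ preserves $\cG_L$ and $\Delta$. Therefore
\[
Q(S^{O_m},L)=\max_{\Gamma\in\cG_L}
\big\{\Delta(\Gamma)+\tr(A\Gamma)+2\tr(E_mU\Gamma)\big\}.
\]
By Lemma \ref{lem:basic}(a) and (b), this differs from $q+\E Y_m$ by at most
$C\delta D$. Also $Q(S_m,L)\to Q(S^{O_m},L)$ as $t\to\infty$.

\emph{Step 3: a good event.}
For every large enough $t$, the following hold together with probability at least
$0.9$:
\begin{align}
&\big|T_m-Q(S_m,L)-F(v_m)+q\big|\le C\delta D\quad\text{for all }m\ge1,
\label{eq:e1}\\
&\|u_m\|^2\ge\|\eta+Uv_m\|^2-\delta D\quad\text{for all }m\ge1,\label{eq:e2}\\
&\max_{m\ge1}F(v_m)\ge q-C\delta D,\qquad T_0\le\delta D,\label{eq:e3}\\
&F(v_m)-\|\eta+Uv_m\|^2\le\tfrac12q(2U,L)+C\delta D\quad\text{for all }m\ge1.
\label{eq:e4}
\end{align}
Indeed, \eqref{eq:e1} and \eqref{eq:e2} fail with probability at most $0.02$ in all,
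by Step 2 and \eqref{eq:errors}. Next, \eqref{eq:e3} fails with probability at most
$0.03$, by Lemma \ref{lem:cover} and Markov's inequality. The left side of
\eqref{eq:e4} equals $\frac12F_{2U,2\eta}(v_m)$. By Lemma \ref{lem:max} with
$\epsilon=\delta$ and Markov's inequality, \eqref{eq:e4} fails with probability at
most $Ck/(\delta^2D)\le0.01$. This event does not depend on the penalty, and we now
work on it.

\emph{Step 4: conclusion.}
By \eqref{eq:e1} and \eqref{eq:e3}, some $m\ge1$ satisfies
$T_m-Q(S_m,L)\ge-C\delta D$. For this $m$ and for small $c_1$, condition
\eqref{eq:small} gives
\[
T_m-\pen(m)\ge(\epsilon-C\delta)D-\pen(0)>T_0-\pen(0).
\]
So $\tilde m\ne0$, which proves (i).

Under the assumptions of (ii), comparing $\tilde m$ with the same $m$ gives
$T_{\tilde m}-Q(S_{\tilde m},L)\ge-C\delta D$. By \eqref{eq:e1},
$F(v_{\tilde m})\ge q-C\delta D$. Then \eqref{eq:e2} and \eqref{eq:e4} give
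\[
\|\tilde\beta-\beta\|^2\ge q(U,L)-\tfrac12q(2U,L)-C\delta D .
\]
By Lemma \ref{lem:gap}, the right side is at least an absolute constant times $D$ when
$c_1$ is small. Taking expectations proves (ii).
\end{proof}

\section*{Appendix 2: Four lemmas and their proofs}

\begin{lemma}\label{lem:basic}
Let $\|U\|_{\op}\le4$ and $L\ge0$. Let $\Gamma\in\cG_L$ have eigenvalues $\gamma_i$.
\begin{enumerate}
\item[(a)] We have $0\le\Delta(\Gamma)\le\tr(I-\Gamma)\le2L$ and
\[
\|\Gamma^{1/2}-I\|^2\le\sum_i(\gamma_i-1-\log\gamma_i)\le2L .
\]
Hence $\|U\Gamma^{1/2}\|\le\sqrt V+\|U\|_{\op}\sqrt{2L}$ and
$\|A\Gamma^{1/2}\|\le C\sqrt{V+L}$.
\item[(b)] For any matrix $E$,
$|\tr(EU(\Gamma-I))|\le\|E\|_{\op}\sqrt{2L}\,(\|U\Gamma^{1/2}\|+\sqrt V)$.
\item[(c)] The function $q(U,\cdot)$ is concave and nondecreasing, and
\[
\tr A=q(U,0)\le q(U,L)\le\tr A+2\|A\|\sqrt L+2L .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
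(a) The numbers $p_b-\tr(\Pi_b\Gamma)$ are nonnegative and $0<\lambda_b^+\le1$. So
$0\le\Delta(\Gamma)\le\tr(I-\Gamma)$. The two nonnegative quantities $\tr(I-\Gamma)$
and $\sum_i(\gamma_i-1-\log\gamma_i)$ add up to $-\log\det\Gamma\le2L$. Finally,
$(\sqrt\gamma-1)^2\le\gamma-1-\log\gamma$ for all $\gamma>0$.

(b) Write $\Gamma-I=(\Gamma^{1/2}+I)(\Gamma^{1/2}-I)$ and use the Cauchy--Schwarz
inequality.

(c) The constraints are jointly convex in $(\Gamma,L)$ and weaken as $L$ grows. By
(a), $\cG_0=\{I\}$. For $\tau>1$ we have $I-A/\tau\succ0$, and
\begin{align*}
\Delta(\Gamma)+\tr(A\Gamma)
&\le\tau\big\{2L+p-\tr((I-A/\tau)\Gamma)+\log\det\Gamma\big\}\\
&\le\tau\big\{2L-\log\det(I-A/\tau)\big\}
\le2\tau L+\tr A+\frac{\|A\|^2}{2(\tau-1)}.
\end{align*}
The last step uses $-\log(1-s)\le s+s^2/(2(1-1/\tau))$ for $s\le1/\tau$. Take the
infimum over $\tau$.
\end{proof}

\begin{lemma}[Maximal inequality]\label{lem:max}
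For $m$ in a finite set, let $\|U_m\|_{\op}\le4$, let $\eta_m$ be a vector, and let
$O_m$ be a band rotation. Let $L_m\ge1$ satisfy $\sum_me^{-L_m}\le1$. Then, for
$\epsilon\in(0,1)$,
\[
\E\max_m\Big(F_{U_m,\eta_m}(O_m^Tz)-q(U_m,L_m)-\epsilon(\|U_m\|^2+L_m)\Big)_+
\le Ck/\epsilon .
\]
\end{lemma}

\begin{proof}
Let $\Omega_m$ be the event that the maximum is positive and is first attained at $m$.
Put $\pi_m=\PP(\Omega_m)$. Fix $m$ with $\pi_m>0$, drop the index $m$, and put
$L'=\log(1/\pi)$ and $D=V+L$.

Given $\Omega$, the vector $v=O^Tz$ has density at most $1/\pi$ with respect to the
standard Gaussian law. Its relative entropy is therefore at most $L'$. Let $h_0$ and
$\Gamma_0\succ0$ be its conditional mean and covariance. Gaussian laws maximize
entropy for a given covariance, so
\begin{equation}\label{eq:kl}
\tr\Gamma_0+\|h_0\|^2-p-\log\det\Gamma_0\le2L' .
\end{equation}
Moreover $\E[\|Nv-\eta\|^2\mid\Omega]\ge\tr(N\Gamma_0N^T)$, which gives
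\begin{equation}\label{eq:cond}
\E[F_{U,\eta}(v)\mid\Omega]\le h_0^T\Sigma h_0+\tr(A\Gamma_0).
\end{equation}

We rescale each band to make $\Gamma_0$ feasible. Put
\[
s_b=\E[\|\Pi_bz\|^2\mid\Omega]=\tr(\Pi_b\Gamma_0)+\|\Pi_bh_0\|^2,\qquad
J=\sum_b\sqrt{p_b/s_b}\,\Pi_b,
\]
and $h=Jh_0$, $\Gamma=J\Gamma_0J$. Then $\tr(\Pi_b\Gamma)+\|\Pi_bh\|^2=p_b$ for all
$b$. By \eqref{eq:kl},
\[
\log\det\Gamma=\log\det\Gamma_0-\sum_bp_b\log\frac{s_b}{p_b}
\ge\log\det\Gamma_0-\sum_b(s_b-p_b)\ge-2L' .
\]
So $\Gamma\in\cG_{L'}$, $h^T\Sigma h\le\Delta(\Gamma)$ and
$\|h\|^2=\tr(I-\Gamma)\le2L'$. The size of the rescaling is
\[
\rho^2:=\|h-h_0\|^2+\|J\Gamma_0^{1/2}-\Gamma_0^{1/2}\|^2
=\sum_b(\sqrt{s_b}-\sqrt{p_b})^2\le\sum_b\frac{(s_b-p_b)^2}{p_b}.
\]
The right side of \eqref{eq:cond} is a quadratic form in $(h_0,\Gamma_0^{1/2})$.
Expand it around $(h,J\Gamma_0^{1/2})$, and note that
$\|AJ\Gamma_0^{1/2}\|=\|A\Gamma^{1/2}\|$. Lemma \ref{lem:basic}(a) gives
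\[
\E[F_{U,\eta}(v)\mid\Omega]\le q(U,L')+C\rho\sqrt{V+L'}+\rho^2 .
\]
Let $\xi=(L'-L)_+$. By Lemma \ref{lem:basic}(c) and $L\ge1$,
\[
q(U,L')\le q(U,L)+\xi\,\frac{q(U,L)-q(U,0)}{L}\le q(U,L)+C\xi\sqrt D .
\]
Since $V+L'\le D+\xi$, we conclude that
\[
\E[F_{U,\eta}(v)\mid\Omega]-q(U,L)-\epsilon D\le C(\rho^2+\xi+\xi^2)/\epsilon .
\]

Restore the index $m$, multiply by $\pi_m$ and sum. The events $\Omega_m$ are
disjoint, so Jensen's inequality gives
$\sum_m\pi_m\rho_m^2\le\sum_b\Var(\|\Pi_bz\|^2)/p_b=2k$. If $\xi_m>0$, then
$\pi_m=e^{-L_m}e^{-\xi_m}$. Since $e^{-\xi}(\xi+\xi^2)\le1$, we get
$\sum_m\pi_m(\xi_m+\xi_m^2)\le1$.
\end{proof}

\begin{lemma}[Covering by rotations]\label{lem:cover}
There are absolute constants $C_0$ and $C$ with the following property. Let
$\|U\|_{\op}\le2$, $L\ge1$ and $\delta\in(0,1)$. Suppose that $\omega\le\delta$ and
$D:=V+L\ge C_0k/\delta^5$. Let $W$ be a subspace of dimension at most $2k$ that is
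invariant under every $\Pi_b$. Then there are a vector $h$ with $\|h\|^2\le2L$, and
band rotations $O_1,\dots,O_M$ fixing $W$ pointwise, with $1\le M\le e^L/2$, such that
\[
\PP\Big(\max_mF_{U,Nh}(O_m^Tz)\ge q(U,L)-C\delta D\Big)\ge0.98 .
\]
If $k=1$ and $W=\{0\}$, then $h$ can be chosen on any prescribed line through $0$.
\end{lemma}

\begin{proof}
Suppose first that $L\le\delta^2D$. Then $q(U,L)\le\tr A+10\delta D$, by Lemma
\ref{lem:basic}(c). Take $h=0$, $M=1$ and $O_1=I$. The variable $F_{U,0}(z)=z^TAz$ has
mean $\tr A$ and variance at most $32D$, so Chebyshev's inequality concludes. From now
on, $L>\delta^2D$.

\emph{Step 1: a nearly optimal covariance of bounded norm.}
Let $\Gamma_*$ attain $q(U,(1-\delta)L)$. By Lemma \ref{lem:basic}(c), this value is
at least $q(U,L)-C\delta D$. Put $\kappa=6/\delta$. Obtain $\Gamma$ from $\Gamma_*$ by
replacing each eigenvalue $\gamma$ with $\min(\gamma,\kappa)$. For $\gamma\ge\kappa$,
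\[
\log(\gamma/\kappa)\le\gamma/\kappa\le3(\gamma-1-\log\gamma)/\kappa .
\]
By Lemma \ref{lem:basic}(a), the truncation lowers the log-determinant by at most
$6L/\kappa=\delta L$. Since $\Gamma\preceq\Gamma_*$ and $B\succeq0$, we obtain
\[
\Gamma\in\cG_{(1-\delta/2)L},\qquad\Gamma\preceq\kappa I,\qquad
\Delta(\Gamma)+\tr(A\Gamma)\ge q(U,L)-C\delta D .
\]
Choose $h_b$ in band $b$ with $\|h_b\|^2=p_b-\tr(\Pi_b\Gamma)$. Take it orthogonal to
$W$, unless the band is contained in $W$; its direction is otherwise free. Put
$h=\sum_bh_b$, and let $P_W$ be the orthogonal projector onto $W$. Then
\[
\|h\|^2\le2L,\qquad\|P_Wh\|^2\le2k,\qquad h^T\Sigma h\ge\Delta(\Gamma)-4\omega L .
\]
The last inequality holds because $\lambda_b^+-\lambda_b^-\le2\omega$.

\emph{Step 2: a change of measure.}
Let $\nu$ be the law $\mathcal N(h,\Gamma)$, let $\nu_0$ be the standard Gaussian law,
and write $F=F_{U,Nh}$. Thus $F(v)=\|Gv\|^2-\|N(v-h)\|^2$ and
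$\nabla F(v)=2\Sigma h+2A(v-h)$. Hence
\[
\E_\nu F=h^T\Sigma h+\tr(A\Gamma)\ge q(U,L)-C\delta D,\qquad
\E_\nu\|\nabla F\|^2\le CD .
\]
The Gaussian Poincar\'e inequality, $\Var_\nu f\le\kappa\,\E_\nu\|\nabla f\|^2$, gives
$\Var_\nu F\le CD/\delta$.

Let $\Lambda=\log(d\nu/d\nu_0)$. Since $\tr\Gamma+\|h\|^2=p$,
\[
\E_\nu\Lambda=-\tfrac12\log\det\Gamma\le(1-\delta/2)L,\qquad
\Var_\nu\Lambda=h^T\Gamma h+\tfrac12\|\Gamma-I\|^2\le CL/\delta .
\]
For the variance we used $\|\Gamma-I\|\le(1+\sqrt\kappa)\|\Gamma^{1/2}-I\|$.

Let $\mathcal H$ be the compact group of band rotations that fix $W$ pointwise. The
orbit of $v$ under $\mathcal H$ is determined by $P_Wv$ and the norms
$\|\Pi_b(I-P_W)v\|$. Define the $\mathcal H$-invariant function $\rho\ge0$ by
\[
\rho(v)^2=\|P_Wv\|^2+\sum_b\big(\|\Pi_b(I-P_W)v\|-\sqrt{p_b}\big)^2 .
\]
The distance from any point $w$ to the orbit of $v$ is at most $\rho(w)+\rho(v)$.
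Moreover,
\[
\rho(v)^2\le3\|P_Wv\|^2+2\sum_b\frac{(\|\Pi_bv\|^2-p_b)^2}{p_b}.
\]
Under $\nu$, the variable $\|\Pi_bv\|^2$ has mean $p_b$, and variance at most
$4\kappa p_b$ by the Poincar\'e inequality. Also $\E_\nu\|P_Wv\|^2\le2k(1+\kappa)$. So
$\E_\nu\rho^2\le Ck/\delta$. In the same way, $\E\rho(z)^2\le10k$.

Choose an absolute constant $C'$ with $\E_\nu\|\nabla F\|^2\le C'D/4$, and put
\[
\mathcal E=\big\{v:\ F(v)\ge\E_\nu F-\delta D,\ \ \|\nabla F(v)\|^2\le C'D,\ \
\rho(v)^2\le\delta^2D\big\}.
\]
By the inequalities of Markov and Chebyshev, and because $L>\delta^2D$,
\[
\nu\big(\mathcal E\cap\{\Lambda\le(1-\delta/4)L\}\big)
\ge\frac34-\frac{Ck}{\delta^3D}-\frac{C}{\delta^3L}\ge\frac12
\]
when $C_0$ is large. Therefore $\nu_0(\mathcal E)\ge\frac12e^{-(1-\delta/4)L}$.

\emph{Step 3: random rotations.}
Let $O$ have the Haar law on $\mathcal H$. Since $\nu_0$ is $\mathcal H$-invariant,
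there is a point $v_0$ with $\PP(O^Tv_0\in\mathcal E)\ge\nu_0(\mathcal E)$. The same
bound holds at every point of the orbit of $v_0$, and $\rho(v_0)\le\delta\sqrt D$.

Fix $w$ with $\rho(w)\le\delta\sqrt D$. Choose $w'$ in the orbit of $v_0$ with
$\|w-w'\|\le2\delta\sqrt D$. The function $F$ is quadratic, with Hessian $2A$. So
$O^Tw'\in\mathcal E$ implies
\[
F(O^Tw)\ge F(O^Tw')-2\delta\sqrt{C'}\,D-4\|A\|_{\op}\delta^2D\ge q(U,L)-C\delta D .
\]
Draw $M=\lfloor e^L/2\rfloor\ge e^L/4$ independent Haar rotations. The probability
that none of them has $O_m^Tw'\in\mathcal E$ is at most $\exp(-e^{\delta L/4}/8)$.
This is at most $0.01$ for large $C_0$, because $\delta L>\delta^3D\ge C_0$. Also
$\PP(\rho(z)>\delta\sqrt D)\le10k/(\delta^2D)\le0.01$. So the required event has
probability at least $0.98$ under the joint law of $z$ and the rotations. By Fubini's
theorem, this remains true for some fixed choice of the rotations.
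\end{proof}

\begin{lemma}\label{lem:gap}
If $\|U\|_{\op}\le2$, $\omega\le1/4$ and $0<L\le p_*$, then
$q(U,L)-\frac12q(2U,L)\ge c(V+L)$.
\end{lemma}

\begin{proof}
Let $N_2$, $A_2$ and $B_2$ be the matrices $N$, $A$ and $B$ associated with $2U$. Let
$\Gamma$ attain $q(2U,L)$, and put $\zeta=\Delta(\Gamma)+\|U\Gamma^{1/2}\|^2$. Using
the same $\Gamma$ in $q(U,L)$ gives
\[
q(U,L)-\tfrac12q(2U,L)\ge\tfrac12\Delta(\Gamma)+\|U\Gamma^{1/2}\|^2\ge\zeta/2 .
\]
By Lemma \ref{lem:basic}(a), $\sqrt V\le\sqrt\zeta+2\sqrt{2L}$. So it is enough to
prove that $\zeta\ge cL$.

The matrix $\Gamma$ minimizes $\tr(B_2\Gamma)$ on $\cG_L$, and $e^{-L/p}I$ is strictly
feasible. Hence there are multipliers $\tau\ge0$ and $\mu_b\ge0$ such that
\[
B_2+\sum_b\mu_b\Pi_b=\tau\Gamma^{-1},\qquad\mu_b\big(p_b-\tr(\Pi_b\Gamma)\big)=0 .
\]
Since $B_2\succeq N_2^TN_2$, this gives $\|N_2\Gamma^{1/2}\|_{\op}^2\le\tau$. It also
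gives $\mu_b\Gamma^{1/2}\Pi_b\Gamma^{1/2}\preceq\tau I$. The matrix on the left has
rank at most $p_b$ and trace $\mu_bp_b$, so $\mu_b\le\tau$.

Let $\Pi$ be the sum of the $\Pi_b$ with $\lambda_b^+\ge1/4$, and let $r$ be its rank.
Then $r\ge p_*\ge L$. Since $\omega\le1/4$, we have $G\Pi G\succeq\Pi/16$.

\emph{Case $\tau\le1/64$.}
We have $\tr(\Pi\Gamma)\ge r-4\Delta(\Gamma)\ge r-4\zeta$. Since $G=N_2+2U$,
\[
\tfrac14\big(\sqrt r-2\sqrt\zeta\big)\le\|\Pi G\Gamma^{1/2}\|
\le\sqrt{\tau r}+2\sqrt\zeta\le\tfrac18\sqrt r+2\sqrt\zeta .
\]
So $\zeta\ge r/400\ge L/400$.

\emph{Case $\tau>1/64$.}
Now $\Gamma^{-1}\preceq(64\|B_2\|_{\op}+1)I\preceq CI$, so $V\le C\zeta$. Compare
$\Gamma$ with the feasible matrix $\Gamma_1=I-(1-e^{-2L/r})\Pi$. Since $L\le r$, we
have $\Delta(\Gamma_1)\ge L/5$ and $\|\Gamma_1-I\|\le2\sqrt L$. Thus
\[
q(2U,L)-\tr A_2\ge L/5-C\sqrt{VL}.
\]
On the other hand, Lemma \ref{lem:basic}(b) gives
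\begin{align*}
q(2U,L)-\tr A_2&=\Delta(\Gamma)+4\tr(GU(\Gamma-I))-4\|U\Gamma^{1/2}\|^2+4V\\
&\le\zeta+C\sqrt L\,(\sqrt\zeta+\sqrt V)+4V .
\end{align*}
Together with $V\le C\zeta$, these bounds give $L\le C\zeta+C\sqrt{L\zeta}$. Hence
$\zeta\ge cL$.
\end{proof}

\end{document}
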